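# Finding Overlapping Communities When You Don't Know How Edges Go Missing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A query community is a set of pairwise related search queries, and a search log reveals only a few of the related pairs. Recovery guarantees for sparse logs assume that these pairs are sampled according to a known law. This paper considers what can be recovered when every related pair has its own unknown chance, at least $p$, of being seen. Edge counts then say almost nothing about membership.

We give a polynomial-time densification procedure for any union of cliques in which each vertex lies in at most $m$ cliques. It reconstructs the graph with relative error $\varepsilon$ once $p$ times the average degree exceeds $(48/\varepsilon)^{10\sqrt m}$, however large the graph is. For boundedly overlapping communities of size about $K$ with margin $\gamma$, exact recovery of almost all communities has the sharp threshold $p=\ln K/(\gamma K)$, whether or not the rates are uniform. For overlap $K^{\varepsilon}$, assuming local pseudorandom generators, unknown rates make recovery intractable even at $p=K^{-\varepsilon}$. The uniform problem, which reveals fewer edges, is easy there.

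**Categories and Subject Descriptors:** G.2.2 [Graph Theory]: Graph algorithms

**General Terms:** Algorithms, Theory

**Keywords:** query communities, densification, semi-random models

## 1. INTRODUCTION

Jagabathula, Mishra and Gollapudi [16] model the interests of search users as overlapping cliques in a graph of related queries. A log exposes a sparse subgraph, and they recover the cliques by densifying this subgraph and then clustering it. Their analysis keeps every edge with the same probability $p$, which must exceed an absolute constant. The first question they leave open is what happens under richer deletion models.

As a running example, take two communities, Mexican food and fast food, which share {burrito}, {taco} and {nachos}. The popular query {burger} is seen with all three. The rare query {tlayuda} may be seen with one other dish. So {burger} has more observed edges into Mexican food than {tlayuda} has, although only {tlayuda} belongs there. Rates depend on popularity, season and spelling, and we cannot expect to know their form. We therefore assume only that observed edges are true and that each true edge has some small chance of being observed.

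For disjoint communities this weak assumption causes no difficulty, since one can take connected components. With overlap, a connected set need not be a clique, and the observed density of a set is no guide. Our substitute for connectivity is to search for the densest graph whose cuts can be imitated by *some* weighting of the observed edges. The true graph is a candidate. We show that no candidate can contain many false edges.

**Contributions:** Let $m$ be the largest number of communities containing one query, and let $K$ be the scale of the community sizes.

1. *Densification works for every overlap pattern* (Theorem 1). One convex program recovers the relationship graph from sampled average degree $\exp(O(\sqrt m))$, at any fixed accuracy. It needs no assumption on sizes or separation, and it tolerates an adversary who adds true edges after seeing the sample. For separated communities with $m\le(\log K)^{2-\varepsilon}$, it yields approximations to almost all communities at $p=K^{-1+o(1)}$ (Theorem 2).
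2. *With bounded overlap, unknown rates cost nothing* (Theorem 3). Almost all communities are recovered exactly above $p=\ln K/(\gamma K)$. Below this value, recovery is impossible even with uniform rates.
3. *With polynomial overlap, unknown rates make the problem hard* (Theorem 4). This result is conditional on a standard cryptographic assumption.

## 2. RELATED WORK

We discuss overlapping communities first, then unknown sampling, and then the origins of our tools.

**Overlapping Communities:** The clustering step of [16] is due to Mishra et al. [20]. The closest later results are those of Arora et al. [3] and Balcan et al. [4], who allow worst-case overlaps. They need members to be visibly better connected to a community than outsiders are, which fails in our example. The main results of [3] also need constant density. Sparse graphs are handled in [1, 2, 14], for block models and mixed membership models in which memberships determine the edge probabilities. Göbel, Ruff and Schiller [10] recover randomly placed cliques in dense graphs, against an adversary who removes noise edges and makes a limited number of other edits. Kapralov, Trevisan and Wrzos-Kaminska [18] recover the overlapping cuts of a uniformly sampled hypercube in exponential time. None of these results allows arbitrary unknown rates inside the communities.

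**Unknown Sampling:** Our model is semi-random in the sense of Feige and Kilian [9]. Cheng and Ge [7] reweight semi-random samples in matrix completion, where an observation can take any value. Here only ones are observed, so the pattern to be imitated is itself the unknown. Completion from ones alone is studied in [15] under uniform sampling. Lee, Mehrotra and Zampetakis [19] learn from positive examples using one-sided polynomial approximation, with observed features. Our features, the memberships, are hidden. Moitra, Perry and Wein [21] show that a helpful adversary can shift a statistical threshold. Błasiok et al. [6] ask whether one can create a computational gap for planted clique, and remark that they know no problem where this happens. Theorem 4 gives a clique recovery problem where it does.

**Tools:** Dense graphs that imitate the cuts of sparse ones were studied by Hardt, Srivastava and Tulsiani [13]. Lemma 1 follows Guédon and Vershynin [12]. Lemma 2 uses the Chebyshev approximation of OR [22], whose one-sided use in learning appears in [17]. Algorithm 2 adapts the neighborhood sampling of [3, 4]. Splitting the sample is standard [1], removing a matching of offending edges comes from [9], and Lemma 4 is familiar from online matching [5]. Our hardness assumption concerns Goldreich's construction [11], and our use of it follows Daniely and Vardi [8].

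## 3. QUERY COMMUNITY

This section fixes the model and describes the algorithms.

**Defining a class of communities:** Let $\mathcal C$ be a family of sets covering a set $V$ of $n$ queries. Its *overlap* is the largest number of communities containing one query. The relationship graph $G=(V,E)$ joins two queries if they share a community. We write $\Gamma(v)$ for the neighborhood of $v$ in $G$, including $v$. A query is *private* if it lies in exactly one community.

**Definition 1.** *The family $\mathcal C$ is $(K,\gamma,L)$-separated if every $C\in\mathcal C$ satisfies $K\le|C|\le LK$, and every $u\notin C$ has at least $\gamma K$ non-neighbors in $C$.*

For communities of size $K$, this says that each is a $(1-\gamma,1)$-cluster in the sense of [20]. The analysis in [16] takes $\gamma=1-f$, where $fK$ bounds pairwise intersections. That value need not be valid for a query lying in several communities, so we assume the margin directly.

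**Deletion Model:**

**Definition 2.** *A $p$-uneven sample $\hat G$ keeps each edge $e\in E$ independently with an unknown probability $p_e\in[p,1]$. The sample is uniform if $p_e=p$ for all $e$. A $p$-adversarial sample is obtained from a uniform one by an adversary who sees it and adds any edges of $G$.*

Every uneven sample can be realized as an adversarial one.

**The Densification Step:** For a real matrix $X$ let
$$\|X\|_g=\max\Big\{\sum_{u,v}X_{uv}\langle a_u,b_v\rangle:\ \|a_u\|_2,\|b_v\|_2\le1\Big\}.$$
This norm is the value of a semidefinite program. Grothendieck's inequality states that $\|X\|_g\le2\max_{x,y\in\{\pm1\}^n}x^{\top}Xy$.

---
**Algorithm 1** Densification

**Input:** $\hat G$, rate bound $p$, overlap bound $m$, accuracy $\varepsilon$

**Output:** Graph $\tilde G=(V,\tilde E)$

1. Set $r=\lceil\sqrt m\log_2(48/\varepsilon)\rceil$ and $\Lambda=7^r$.
2. Let $W$ and $M$ range over symmetric matrices with zero diagonal such that $0\le W_{uv}\le1$, $0\le M_{uv}\le1/p$, and $M$ vanishes off the edges of $\hat G$.
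3. Maximize $\sum_{u,v}W_{uv}-2\Lambda\|W-M\|_g$ to within $\varepsilon/4$.
4. Output the pairs with $W_{uv}\ge1/2$.
---

Write $\tilde\Gamma(v)$ for the neighborhood of $v$ in $\tilde G$, including $v$.

**The Clustering Step:** Suppose $\mathcal C$ is $(K,\gamma,L)$-separated and $|\Gamma(v)|\le dK$ for all $v$. One may always take $d=mL$.

---
**Algorithm 2** One Trial

**Input:** $\tilde G$, parameters $K,\gamma,L,d$

**Output:** Candidate $T$

1. Set $s=\lceil(2L/\gamma)\ln(10d/\gamma)\rceil$.
2. Pick a *root* $v_0$ uniformly from $V$. Pick $v_1,\dots,v_s$ independently and uniformly from $\tilde\Gamma(v_0)$.
3. Let $S=\bigcap_{i=0}^s\tilde\Gamma(v_i)$.
4. Output $T=\{v\in\tilde\Gamma(v_0):|S\setminus\tilde\Gamma(v)|\le\gamma K/2\}$.
---

**The Exact Recovery Algorithm:** Candidates cannot be corrected by voting, because a few misplaced queries may carry most of the observed edges. We first set such queries aside with a matching. We then reject a query from a candidate if other candidates explain all its remaining edges.

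---
**Algorithm 3** Exact Recovery

**Input:** $\hat G$, parameters $p,K,\gamma,L$, constants $\theta\in(0,1/2)$ and $R\ge1$

**Output:** Family $\hat{\mathcal C}$

1. Set $\eta=1/\ln\ln K$ and $\beta=(1-\theta)\gamma$. Keep each edge of $\hat G$ with probability $\theta$. Run Algorithm 1 on the result with rate $\theta p$, overlap $L$ and accuracy $\eta^3$.
2. Run $\lceil Rn/K\rceil$ trials with $d=L^2$. Keep a candidate $T$ if $(1-\eta)K\le|T|\le2LK$ and at most $\eta K^2$ of its pairs are non-adjacent in $\tilde G$. Let $\bar\Gamma(v)$ be the union of the kept candidates containing $v$.
3. For each kept $T$, let $T^+=\{v:|T\setminus\bar\Gamma(v)|<\beta K\}$, which contains $T$. Put $T^+$ in a list $\mathcal L$ if $|T^+\setminus T|\le\sqrt\eta K$.
4. Call an edge $uv$ of $\hat G$ a *conflict* if $v\notin\bar\Gamma(u)$. Build a maximal matching of conflicts greedily, in a fixed order of pairs. Call the unmatched queries *free*.
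5. An *explanation* of $u$ is a union of at most $L$ members of $\mathcal L$ that contains every free $\hat G$-neighbor of $u$. For $X\in\mathcal L$, let $U_X$ be the set of queries having no explanation $Y$ with $|X\setminus Y|\ge\beta K$.
6. For each $X\in\mathcal L$, take the component of $\hat G[U_X]$ containing more than half of $X$, if there is one. Output it if it contains a query whose free $\hat G$-neighbors all lie in $X$.
---

## 4. ANALYTIC EVALUATION OF THE PROCEDURE

We first ask when the graph can be recovered, then when the communities can, and finally when efficient recovery is impossible.

Consider two overlapping cliques $C$ and $D$. Whatever the rates are, $M$ has no weight between $C\setminus D$ and $D\setminus C$. Any weight that $W$ puts there shows up in $\|W-M\|_g$ and costs more than it earns. On the other hand, the uniform sample hidden inside $\hat G$ imitates $G$, so the program can collect every true edge at little cost.

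In general we need one test matrix that detects all non-edges at once. Inclusion–exclusion provides one of norm $2^m$. A Chebyshev polynomial in the number of shared communities does much better.

**Theorem 1.** *Let $\mathcal C$ be any family of overlap at most $m$, let $0<\varepsilon\le1$, and suppose*
$$\frac{2p|E|}{n}\ \ge\ \Big(\frac{48}{\varepsilon}\Big)^{10\sqrt m}.$$
*Let $\hat G$ be a $p$-adversarial sample, to which the adversary may also add up to $F$ non-edges of $G$. Then Algorithm 1 runs in time polynomial in $n$, and*
$$\mathbb E\,|\tilde E\,\triangle\,E|\le\varepsilon|E|+4F/p .$$

Clustering the densified graph gives the following.

**Theorem 2.** *For all $L,\gamma,\delta$ there is a constant $c$ with the following property. Let $\mathcal C$ be $(K,\gamma,L)$-separated with overlap at most $m$, where $m\ge2$, and let $pK\ge m^{c\sqrt m}$. From a $p$-adversarial sample, Algorithms 1 and 2 produce in polynomial time a list of at most $(n/K)\,m^{c\log m}$ sets. In expectation, at least a $1-\delta$ fraction of the communities differ from some listed set in at most $\delta K$ queries.*

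For exact recovery, return to the two cliques. A query in $C\cap D$ with no observed edge to $D\setminus C$ looks like a member of $C$ alone. Such queries exist until $p$ reaches $\ln K/(\gamma K)$. With bounded overlap, this is the only obstruction.

**Theorem 3.** *Fix an integer $L\ge2$ and $\gamma,\varepsilon,\delta\in(0,1)$. Consider $(K,\gamma,L)$-separated families in which every community has a private query and meets at most $L$ communities, itself included. The number of queries is arbitrary.*

*(a) There are constants $\theta,R$ such that, for all large $K$ and $p=(1+\varepsilon)\ln K/(\gamma K)$, Algorithm 3 runs in time $n^{O(L)}$ and, on every $p$-uneven sample, achieves*
$$\mathbb E\,|\hat{\mathcal C}\,\triangle\,\mathcal C|\le\delta|\mathcal C| .$$

*(b) If $p\le(1-\varepsilon)\ln K/(\gamma K)$, then for every algorithm some such family has $\mathbb E|\hat{\mathcal C}\triangle\mathcal C|\ge(1-o(1))|\mathcal C|$ as $K\to\infty$, even on uniform samples.*

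Part (a) also covers all larger $p$, since $p$ is only a lower bound on the rates.

The hypotheses hold for the graphs of [16] with bounded parameters $d,h$ and margin $\gamma$. There all sizes equal $K$, degrees are at most $dK$, and a community has at most $hK$ outside neighbors. Lemma 3 below, with $\tilde G=G$ and $\eta=0$, shows that a trial rooted at $v$ returns each community containing $v$ with probability at least $(4d)^{-s}/2$. Hence $m\le2(4d)^s$, and a community meets at most $m(1+h)$ communities.

It remains to ask whether a polynomial dependence on $m$ is possible in Theorem 1. We use the following assumption from [8].

**Assumption 1.** *For every $\kappa>1$ there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ with the following property. Draw $y\in\{0,1\}^\ell$ uniformly, and draw $\ell^\kappa$ independent uniform $k$-tuples $I$ of distinct indices. No polynomial-time algorithm distinguishes the pairs $(I,P(y_I))$ from pairs with independent fair bits as labels, with advantage above $1/3$ for all large $\ell$.*

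**Theorem 4.** *Fix $\varepsilon\in(0,1/3]$ and let $p=K^{-\varepsilon}$. Consider $(K,\gamma,1+\gamma/2)$-separated families on at most $K^2$ queries, with overlap at most $K^\varepsilon$ and a private query in each community.*

*(a) For every fixed $\gamma$, a polynomial-time algorithm recovers $\mathcal C$ exactly from a uniform sample, with probability $1-o(1)$.*

*(b) For every fixed $\gamma$, exhaustive search recovers $G$ up to $o(|E|)$ pairs from a $p$-uneven sample, with probability $1-o(1)$.*

*(c) Under Assumption 1 there are $\gamma,\delta>0$ such that no polynomial-time algorithm guarantees $\mathbb E|\tilde E\triangle E|\le\delta|E|$ on $p$-uneven samples for all large $K$. The same holds for the guarantee $\mathbb E|\hat{\mathcal C}\triangle\mathcal C|\le\delta|\mathcal C|$.*

These instances have $pK\ge m^{1/\varepsilon-1}$. So no efficient algorithm can replace the degree requirement of Theorem 1 by a fixed power of $m$ times a function of the accuracy. All four theorems are proved in the appendix.

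## 5. CONCLUSIONS & FUTURE WORK

Densification recovers overlapping communities without a model of how edges are lost, provided no query lies in too many communities. Under Assumption 1, some such proviso is necessary.

We have not determined what happens for overlap between about $\log^2K$ and $K^\varepsilon$. Razborov's lower bound for set disjointness [23] shows that the $\sqrt m$ in Lemma 2 cannot be improved, so a better upper bound needs a different certificate. It would also be useful to extend Theorem 3 to adversarial samples, and to communities that meet unboundedly many others.

## APPENDIX

## A. PROOFS OF THEOREMS 1 AND 2

We state three lemmas, deduce the theorems, and then prove the lemmas. Let $A$ be the adjacency matrix of $G$, with zero diagonal, and let $e(v)=|\Gamma(v)\triangle\tilde\Gamma(v)|$.

**Lemma 1.** *Let $A_p$ be the adjacency matrix of a uniform sample. If $\lambda=2p|E|/n\ge4$, then $\mathbb E\|A-A_p/p\|_g\le14|E|/\sqrt\lambda$.*

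**Lemma 2.** *Let $\mathcal C$ have overlap at most $m$, and let $\Lambda$ be as in Algorithm 1. There is a matrix $Q$ that equals $1$ on non-adjacent pairs, lies in $[-\varepsilon/8,0]$ on edges, and satisfies $\langle Q,X\rangle\le\Lambda\|X\|_g$ for every $X$.*

**Lemma 3.** *In the setting of Algorithm 2, let $0\le\eta\le(\gamma/(20(s+1)))^2$, and let $C$ be a community with $\sum_{v\in C}e(v)\le\eta^2K^2$. At least $K/2$ queries $v_0\in C$ have $e(v_0)\le\eta^{3/2}K$. Given any such root, the trial returns a set $T$ with $|T\triangle C|\le2\eta^{3/2}K$ with probability at least $(4d)^{-s}/2$.*

*Proof of Theorem 1.* Let $(W,M)$ be the computed solution. Let $w_1$ and $w_0$ be the sums of $W$ over ordered adjacent and non-adjacent pairs of $G$. By Lemma 2,
$$\langle Q,W\rangle\ge w_0-\tfrac\varepsilon8w_1,\qquad\langle Q,M\rangle\le2F/p .$$
Hence $\Lambda\|W-M\|_g\ge w_0-\frac\varepsilon8w_1-2F/p$. Since $w_1\le2|E|$, the objective value is at most
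$$w_1-w_0+\tfrac\varepsilon2|E|+4F/p .$$
The pair $(A,A_p/p)$ is feasible, so the objective value is at least $2|E|-2\Lambda\|A-A_p/p\|_g-\varepsilon/4$. Comparing the two bounds gives
$$\sum_{u,v}|W_{uv}-A_{uv}|=2|E|-w_1+w_0\le\tfrac{3\varepsilon}4|E|+2\Lambda\|A-A_p/p\|_g+4F/p .$$
Each misclassified unordered pair contributes at least $1$ to the left side.

Now $\Lambda\le7(48/\varepsilon)^{3\sqrt m}$, so $\sqrt\lambda\ge(48/\varepsilon)^{5\sqrt m}\ge112\Lambda/\varepsilon$. By Lemma 1, the middle term on the right has expectation at most $\varepsilon|E|/4$. This proves the error bound.

The same inequality shows $\Lambda/\varepsilon\le n$. The objective is concave on a box and can be evaluated by semidefinite programming, so the ellipsoid method takes polynomial time. □

*Proof of Theorem 2.* Take $d=mL$, so that $s=O(\log m)$. Set
$$\eta=\min\Big\{\frac\delta2,\Big(\frac{\gamma}{20(s+1)}\Big)^2\Big\},\qquad\xi=\frac{\delta\eta^2}{2mL^2}.$$
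We have $1/\xi=m^{O(1)}$ and $2|E|/n\ge K-1$. So for large $c$, Theorem 1 applies with accuracy $\xi$, and
$$\mathbb E\sum_C\sum_{v\in C}e(v)\le2m\xi|E|\le m\xi L^2K^2|\mathcal C|=\tfrac\delta2\eta^2K^2|\mathcal C| .$$
In expectation, at most a $\delta/2$ fraction of the communities violate the hypothesis of Lemma 3. Each other community is approximated by a given trial with probability at least $(K/4n)(4d)^{-s}$. After $\lceil(4n/K)(4d)^s\ln(2/\delta)\rceil$ trials, it is missed with probability at most $\delta/2$. The number of trials is $(n/K)m^{O(\log m)}$, which is polynomial because $K\ge m^{c\sqrt m}$. □

*Proof of Lemma 1.* Fix sign vectors $x,y$. Then $x^\top(A-A_p/p)y=\sum_{e\in E}c_e(1-\zeta_e/p)$, where $|c_e|\le2$ and the $\zeta_e$ are independent Bernoulli($p$) variables. Each term has mean zero, variance at most $4/p$ and absolute value at most $2/p$.

Put $t=p/\sqrt\lambda\le p/2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the moment generating function of the sum at $t$ is at most $\exp(4t^2|E|/p)$. The expected maximum over the $4^n$ choices of $x,y$ is therefore at most
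$$\frac{n\ln4}{t}+\frac{4t|E|}{p}=\frac{(2\ln4+4)|E|}{\sqrt\lambda}\le\frac{7|E|}{\sqrt\lambda}.$$
Grothendieck's inequality finishes the proof. □

*Proof of Lemma 2.* Let $\nu(Q)$ be the least value of $\max_u\|a_u\|_2\cdot\max_v\|b_v\|_2$ over factorizations $Q_{uv}=\langle a_u,b_v\rangle$. This is the factorization norm, usually written $\gamma_2$. By definition, $\langle Q,X\rangle\le\nu(Q)\|X\|_g$. Tensoring factorizations shows that $\nu$ is submultiplicative under entrywise products.

Let $N_{uv}$ count the communities containing both $u$ and $v$, and let $J$ be the all-ones matrix. The membership vectors show that $\nu(N)\le m$. So $H=(1+1/m)J-N/m$ has $\nu(H)\le3$. Its entries equal $1+1/m$ on non-adjacent pairs and lie in $[0,1]$ on edges.

Apply the Chebyshev polynomial $\mathsf T_r$ to each entry. The recurrence $\mathsf T_{j+1}(x)=2x\mathsf T_j(x)-\mathsf T_{j-1}(x)$ gives $\nu(\mathsf T_r[H])\le7^r$ by induction. Also,
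$$\tau:=\mathsf T_r(1+1/m)\ge\tfrac12(1+1/\sqrt m)^r\ge\tfrac12\,2^{r/\sqrt m}\ge24/\varepsilon .$$
Set $Q=(\mathsf T_r[H]-J)/(\tau-1)$. It equals $1$ on non-adjacent pairs. On edges it lies in $[-2/(\tau-1),0]\subseteq[-\varepsilon/8,0]$. Finally, $\nu(Q)\le(7^r+1)/23\le\Lambda$. □

*Proof of Lemma 3.* Let $C'=\{v\in C:e(v)\le\eta^{3/2}K\}$. Markov's inequality gives $|C\setminus C'|\le\sqrt\eta K\le\gamma K/20$.

Fix $v_0\in C'$ and put $C''=C'\cap\tilde\Gamma(v_0)$. Then $|C\setminus C''|\le\gamma K/10$ and $|\tilde\Gamma(v_0)|\le2dK$. So $v_1,\dots,v_s$ all lie in $C''$ with probability at least $(4d)^{-s}$. Condition on this event.

A query in $\Gamma(v_0)\setminus C$ has at least $\gamma K/2$ non-neighbors in $C''$. It therefore lies in every $\Gamma(v_i)$ with probability at most $e^{-\gamma s/(2L)}\le\gamma/(10d)$. With probability at least $1/2$, at most $\gamma K/5$ outsiders do so. In that case
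$$|S\triangle C|\le\gamma K/5+(s+1)\eta^{3/2}K\le\gamma K/4 .$$

All but $4\eta^2K/\gamma\le\eta^{3/2}K$ queries $v$ form fewer than $\gamma K/4$ misclassified pairs with members of $C$. For such $v$, the quantity $|S\setminus\tilde\Gamma(v)|$ is below $\gamma K/2$ if $v\in C$ and above $\gamma K/2$ otherwise. The only other errors in $T$ come from $C\setminus\tilde\Gamma(v_0)$, which has size at most $\eta^{3/2}K$. □

## B. PROOF OF THEOREM 3

Choose $\theta$ so that $(1-\theta)(1-2\theta)(1+\varepsilon)>1$, and put $\beta_0=(1-2\theta)\gamma$. Thus $\beta_0<\beta<\gamma$. We fix $R$ and let $K\to\infty$. All $o(\cdot)$ terms are uniform over families and rates, and constants in $O(\cdot)$ do not depend on $R$. Note that the overlap is at most $L$ and that $|\mathcal C|=\Theta(n/K)$.

Call a community $C$ *good* if the following hold.

- **(G1)** $\sum_{v\in C}e(v)\le\eta^2K^2$.
- **(G2)** Some trial with root $v_0\in C$ and $e(v_0)\le\eta K$ returns a kept candidate $T_C$ with $|T_C\triangle C|\le2\eta^{3/2}K$.
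- **(G3)** The set $X_C=T_C^+$ is put in $\mathcal L$. In particular, $|X_C\triangle C|=o(K)$.
- **(G4)** $\hat G[C]$ is connected.
- **(G5)** Let $u\in C$, and let $Y$ be either $\bar\Gamma(u)$ or a union of at most $L$ members of $\mathcal L$. If $|C\setminus Y|\ge\beta_0K$, then $u$ has a free $\hat G$-neighbor outside $Y$.

**Lemma 4.** *Let $Z$ be the set of vertices covered by a greedy matching. Let $Z_u$ be the corresponding set, for the same order of pairs, when all edges at $u$ are deleted. Then $|Z\setminus(Z_u\cup\{u\})|\le1$.*

**Lemma 5.** *The expected fraction of communities that are not good is at most $\varphi=O(e^{-c_0R})+o(1)$, where $c_0>0$ depends only on $L$ and $\gamma$.*

*Proof of Theorem 3(a).* The running time is dominated by densification and the enumeration of explanations. For correctness, we begin with three deterministic facts.

*(i) If $C$ is good, then every free member of $C$ lies in $X_C$.* Suppose $u\in C\setminus X_C$. Then $|T_C\setminus\bar\Gamma(u)|\ge\beta K$, so $|C\setminus\bar\Gamma(u)|\ge\beta_0K$. By (G5), a conflict joins $u$ to a free query. The matching is maximal, so $u$ is not free.

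*(ii) If $u\in U_X$ and all communities containing $u$ are good, then $|X\setminus\Gamma(u)|\le(\beta+o(1))K$.* By (i), the set $Y=\bigcup_{C\ni u}X_C$ is an explanation of $u$. Hence $|X\setminus Y|<\beta K$. Also $|Y\triangle\Gamma(u)|=o(K)$.

*(iii) If $C$ is good and $|X\triangle C|=o(K)$, then $C\subseteq U_X$.* Any $Y$ with $|X\setminus Y|\ge\beta K$ has $|C\setminus Y|\ge\beta_0K$. By (G5), it explains no member of $C$.

Call a trial *safe* if $e(v_0)\le\eta K$ and every community containing a query within $G$-distance $3$ of $v_0$ is good. Let $X=T^+\in\mathcal L$ come from a safe trial. Let $B$ be its component in step 6, if one exists.

*The component is local.* We have $|X|\ge(1-\eta)K$, and all but $o(K)$ members of $X$ lie in $\Gamma(v_0)$. By (ii), a query of $U_X$ within distance $3$ of $v_0$ has a $G$-neighbor in $\Gamma(v_0)$. So $U_X$ has no query at distance exactly $3$. Since $B$ is connected and meets $\Gamma(v_0)$, it lies within distance $2$ of $v_0$.

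*If $|X\triangle C|=o(K)$ for a good $C$, then $B=C$.* By (iii) and (G4), the component $B$ exists and contains $C$. A query $u\in B\setminus C$ would have $|X\setminus\Gamma(u)|\ge(\gamma-o(1))K$ by separation. This contradicts (ii), which applies because $B$ is local.

*If $B$ is output, then it is a community.* Let $a\in B$ pass the test in step 6, and let $C$ be a community containing $a$. Then $C$ is good, and (G5) with $Y=X$ gives $|C\setminus X|<\beta_0K$. So every query in $X\setminus C$ has at least $(\gamma-\beta_0)K$ non-neighbors in $X$.

On the other hand, $X$ has only $o(K^2)$ non-adjacent pairs in $G$. Indeed, all but $o(K)$ of its $O(K)$ members lie in $T\cap\Gamma(v_0)$. By step 2 and (G1), that set has at most $\eta K^2+L\eta^2K^2$ such pairs. It follows that $|X\setminus C|=o(K)$, and hence $|T\setminus T_C|=o(K)$.

Every $v\in T_C$ has $\bar\Gamma(v)\supseteq T_C$, so $T_C\subseteq T^+=X$. Thus $|X\triangle C|=o(K)$, and $B=C$.

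*If the trial that produced $T_C$ is safe, then $C$ is output.* Its component is $C$, as shown above. By (i), a private query of $C$ passes the test in step 6.

It remains to count. Join two communities if they intersect. Call a community *exposed* if it is within distance $4$, in this graph, of one that is not good. The expected fraction of exposed communities is at most $L^4\varphi$, and every community that is not exposed is output.

Each false output comes from its own unsafe trial. By Theorem 1 and Markov's inequality, the expected number of trials with $e(v_0)>\eta K$ is $O(R\eta^2)|\mathcal C|$. Every other unsafe trial is rooted in an exposed community. The number of roots in a given community is binomial with second moment $O(R^2)$. By Cauchy–Schwarz, the expected number of roots in exposed communities is $O(R\sqrt\varphi)|\mathcal C|$. Therefore
$$\mathbb E|\hat{\mathcal C}\triangle\mathcal C|\le\big(O(Re^{-c_0R/2})+o(1)\big)|\mathcal C| .$$
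Take $R$ large, and then $K$ large. □

*Proof of Theorem 3(b).* Let $g=\lceil\gamma K\rceil$. Take disjoint blocks of $K+g$ queries. Split each block uniformly at random into parts $C\setminus D$, $C\cap D$ and $D\setminus C$, of sizes $g$, $K-g$ and $g$. The resulting family satisfies the hypotheses. All splits have the same number of edges, so the posterior on a block is uniform over the splits consistent with $\hat G$.

Call $D$ *loose* if some $u\in C\cap D$ has no observed edge to $D\setminus C$. This fails with probability
$$(1-(1-p)^g)^{K-g}\le\exp(-K^{\varepsilon-o(1)})=o(1).$$
If $D$ is loose, then replacing $u$ in $D$ by any of the $g$ queries of $C\setminus D$ gives a consistent split with the same $C$. For a fixed set $S$, different splits with $D=S$ have different $C$, so their replacements are distinct. Hence the posterior probability that $D=S$ and $D$ is loose is at most $1/g$. The same holds with $C$ and $D$ exchanged.

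It follows that $\mathbb E|\hat{\mathcal C}\cap\mathcal C|\le o(|\mathcal C|)+(2/g)\mathbb E|\hat{\mathcal C}|$. Now use $|\hat{\mathcal C}\triangle\mathcal C|=|\hat{\mathcal C}|+|\mathcal C|-2|\hat{\mathcal C}\cap\mathcal C|$. □

*Proof of Lemma 4.* Deleting the edges at $u$ is the same as marking $u$ used at the start. We claim that the used sets of the two runs always differ in exactly one vertex $x$. Initially $x=u$. An edge avoiding $x$ is treated alike in both runs. An edge $xy$ is either skipped in both runs, or taken only in the run where $x$ is unused. In the latter case, $y$ becomes the one difference. □

*Proof of Lemma 5.* We take the conditions in order.

*(G1).* The thinned graph is a $\theta p$-uneven sample, and $2\theta p|E|/n=\Omega(\ln K)$. So Theorem 1 applies with accuracy $\eta^3$ and gives $\mathbb E\sum_ve(v)=O(\eta^3nK)$. By Markov's inequality, (G1) fails for an expected $O(\eta)$ fraction of the communities.

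*(G2).* Given (G1), Lemma 3 shows that a suitable trial occurs with probability at least $1-e^{-c_0R}$, where $c_0=(4d)^{-s}/4$. Its candidate has $O(\eta^{3/2}K^2)$ non-adjacent pairs in $\tilde G$ and has admissible size, so it is kept.

*(G3).* Put $e'(v)=|\bar\Gamma(v)\setminus\Gamma(v)|$. By the test in step 2,
$$\sum_ve'(v)\le\sum_ve(v)+2\eta K^2\lceil Rn/K\rceil .$$
So all but an expected $o(1)$ fraction of the communities have $\sum_{v\in C}e'(v)\le\eta^{2/3}K^2$. Let $C$ be one of these, and suppose it satisfies (G2). By separation, each $v\in T_C^+\setminus C$ has at least $(\gamma-\beta-o(1))K$ members of $C$ in $\bar\Gamma(v)\setminus\Gamma(v)$. This relation is symmetric, so $|T_C^+\setminus C|=O(\eta^{2/3}K)$. Hence $T_C^+$ passes step 3.

*(G4).* This holds with probability $1-o(1)$ by the Erdős–Rényi connectivity threshold, since $p|C|\ge(1+\varepsilon/2)\ln|C|$.

*(G5).* We always have $\sum_C\sum_{X\in\mathcal L}|X\cap C|=O(Rn)$. So all but an $o(1)$ fraction of the communities satisfy
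$$\sum_{X\in\mathcal L}|X\cap C|\le K/\eta .\tag{1}$$
Condition on the thinned graph and on the trials. This fixes $\mathcal L$ and $\bar\Gamma$. The edges of $G$ still appear in $\hat G$ independently, each with probability at least $p'=(1-\theta)p$. Suppose that $C$ satisfies (1) and that every community meeting $C$ satisfies (G2). It suffices to show that (G5) then holds with probability $1-o(1)$.

Fix $u\in C$, and condition also on all edges not at $u$. This fixes the set $Z_u$ of Lemma 4. A conflict with an endpoint in $C$ lies in some community $D$ meeting $C$, and it has an endpoint in $D\setminus T_D$. Hence $|Z_u\cap C|=o(K)$.

By coupling, the $\hat G$-neighbors of $u$ include a set $\Omega$ that contains each query of $C\setminus(Z_u\cup\{u\})$ independently with probability $p'$. By Lemma 4, at most one member of $\Omega$ is not free. So it is enough that $|\Omega\setminus Y|\ge2$ for every $Y$ in (G5).

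For a fixed $Y$ with $|C\setminus Y|\ge\beta_0K$,
$$\Pr[\,|\Omega\setminus Y|\le1\,]\le(1+p'LK)(1-p')^{(\beta_0-o(1))K}\le K^{-1-c_1},\tag{2}$$
where $c_1>0$ by the choice of $\theta$. This handles $Y=\bar\Gamma(u)$.

For unions we use a sample compression argument. Suppose a union $Y$ fails. Pass to a minimal subfamily $X_1,\dots,X_j$ covering $\Omega\cap Y$. Its union $Y'$ also fails. By minimality, there are distinct queries $b_i\in\Omega\cap X_i$.

By (1), there are at most $(K/\eta)^j$ choices for the pairs $(X_i,b_i)$. For each choice, all the $b_i$ lie in $\Omega$ with probability at most $(p')^j$, independently of $\Omega\setminus Y'$. By (2), some union fails with probability at most
$$\sum_{j=0}^L(p'K/\eta)^j\,K^{-1-c_1}=K^{-1-c_1+o(1)} .$$
A union bound over the at most $LK$ choices of $u$ finishes the proof. □

## C. PROOF OF THEOREM 4

Call a predicate *even* if complementing all its inputs never changes its value. Let $w=0^{2k}1^{2k}$. For $z\in\{0,1\}^{4k}$, let
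$$q(z)=\Pr_\sigma[P(z_\sigma)\ne P(w_\sigma)],$$
where $\sigma:[k]\to[4k]$ is a uniform injection. Clearly $q(w)=0$.

**Lemma 6.** *In Assumption 1 we may take $P$ not even. In that case $q(z)\ge(4k)^{-k}$ for every $z\ne w$.*

*Proof of Theorem 4(a).* We have $p^2K\ge K^{1/3}$ and $n\le K^2$. By Chernoff bounds, observed degrees and common neighbor counts determine every $|\Gamma(u)|$ and $|\Gamma(u)\cap\Gamma(v)|$ to within $o(K)$.

A private query has $|\Gamma(v)|\le(1+\gamma/2)K$. A query in two communities $C,D$ has $|\Gamma(v)|\ge(1+\gamma)K$, because separation applied to a private query of $C$ gives $|D\setminus C|\ge\gamma K$. So the private queries can be identified. For a private $a\in C$, the quantity $|\Gamma(a)\setminus\Gamma(u)|$ is zero if $u\in C$ and at least $\gamma K$ otherwise. □

*Proof of Theorem 4(b).* Among the families of overlap at most $m=\lfloor K^\varepsilon\rfloor$ whose graphs contain $\hat G$, choose one with the fewest edges. There are at most $(nm+1)^{nm}$ families to consider. A graph missing $\xi|E|$ edges of $G$ contains $\hat G$ with probability at most $e^{-p\xi|E|}$. Since $|E|\ge n(K-1)/2$, the union bound tends to zero for $\xi=K^{-1/4}$. The chosen graph has at most $|E|$ edges, so it errs on at most $2\xi|E|$ pairs. □

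*Proof of Theorem 4(c).* Fix an integer $\kappa\ge1+2/\varepsilon$, and take $k$ and $P$ from Lemma 6. Set
$$\gamma=\frac{2^{-4k}}{12k},\qquad\delta=\frac{2^{-4k}}{3600k^2},\qquad K=\big\lfloor(1-\gamma/4)(2k+\tfrac12)\ell^{\kappa-1}\big\rfloor .$$

*The family.* There are $2\ell$ communities $C_{i,b}$, for $i\in[\ell]$ and $b\in\{0,1\}$. There are three kinds of queries.

- Each community has one private query.
- There are $\ell^{\kappa-1}$ *assignments*. An assignment $v$ has a uniform string $y^v\in\{0,1\}^\ell$ and joins $C_{i,y^v_i}$ for every $i$.
- There are $\ell^\kappa$ *clauses*. A clause $u$ has a uniform tuple $I^u$ of $4k$ distinct indices and joins $C_{I^u_j,\,1-w_j}$ for every $j$.

Thus a clause $u$ and an assignment $v$ are non-adjacent exactly when $y^v_{I^u}=w$.

The overlap is $\ell\le K^\varepsilon$, and $n\le K^2$. By Chernoff bounds, with probability $1-o(1)$ all sizes lie in $[K,(1+\gamma/2)K]$ and every $y^v$ has $(1/2+o(1))\ell$ ones.

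For separation, consider a query outside $C=C_{i,b}$.

- A private query is non-adjacent, in expectation, to at least $\ell^{\kappa-1}/4$ assignments in $C$.
- For a clause $u\notin C$, the conditions $y_{I^u}=w$ and $y_i=b$ are compatible. So $u$ is non-adjacent, in expectation, to at least $2^{-4k-1}\ell^{\kappa-1}$ assignments in $C$.
- An assignment $v\notin C$ has $y^v_i=1-b$. In any clause of $C$, this agrees with $w$ at the position of $i$. So $v$ is non-adjacent, in expectation, to $(1+o(1))\,2k\cdot2^{1-4k}\ell^{\kappa-1}$ clauses in $C$.

Given the outsider, each count is binomial with mean at least $2\gamma K$. So the family is separated with probability $1-o(1)$.

*The rates.* An edge between a clause $u$ and an assignment $v$ has rate $q(y^v_{I^u})/\ell$. An edge between an assignment and a private query has rate $\ell^{-2}$. All other edges have rate $1$. By Lemma 6, for large $\ell$ every rate is at least $\ell^{-2}\ge p$.

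*The reduction.* Suppose an algorithm achieves either guarantee in (c). If it outputs communities, discard those larger than $2K$ and form the graph of the rest. In both cases we obtain a graph whose expected number of wrong pairs is at most
$$4\delta\ell K^2\le2^{-4k}\ell^{2\kappa-1}/100 .$$
Note that $\ell^{2\kappa-1}$ is the number of clause–assignment pairs.

We are given $\ell^\kappa$ pairs $(I,b)$ and use one for each clause $u$. Draw a uniform injection $\sigma$, and extend $I$ at random to a tuple $I^u$ with $I^u_\sigma=I$. Then $I^u$ is uniform and independent of $\sigma$. Call $u$ *flagged* if $b\ne P(w_\sigma)$.

Choose a random assignment $v^*$ to stand for the unknown string $y$, and draw all other strings ourselves. Choose $t=\lceil\sqrt\ell\rceil$ random *test* clauses. Sample all edges not at $v^*$ with their true rates. Join $v^*$ to every other assignment, and to each flagged non-test clause with probability $1/\ell$. Give $v^*$ no other edges.

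Run the algorithm, and let $\Theta$ be the set of test clauses that it declares non-adjacent to $v^*$. Accept if $|\Theta|\ge2^{-4k-1}t$ and fewer than a quarter of the clauses in $\Theta$ are flagged.

*Random labels.* The flags of the test clauses are fair coins independent of $\Theta$. So we accept with probability $o(1)$.

*Labels $P(y_I)$.* Given the family, the clauses are flagged independently with probabilities $q(y_{I^u})$. So the constructed graph can be coupled to equal a genuine sample unless one of three events occurs: the genuine sample joins $v^*$ to a test clause, it joins $v^*$ to a private query, or some $y^v$ is the complement of $y$. These have total probability at most $t/\ell+1/\ell+\ell^{\kappa-1}2^{-\ell}=o(1)$.

In a genuine instance, the choices of $v^*$ and of the test clauses are independent of the family and the sample. By Markov's inequality, with probability at least $0.9-o(1)$ the algorithm errs on at most $2^{-4k}t/10$ test pairs. With probability $1-o(1)$, there are $(1+o(1))2^{-4k}t$ test clauses truly non-adjacent to $v^*$, and no such clause is flagged. So we accept with probability at least $0.9-o(1)$. This contradicts Assumption 1. □

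*Proof of Lemma 6.* Take a predicate $P$ that satisfies the assumption with exponent $\kappa+2$. It is not constant. If it is not even, it serves for $\kappa$ as well.

Otherwise, reorder its inputs so that it depends on the first, and put $P'(z)=P(0,z)$. Some $z$ has $P(0,z)\ne P(1,z)=P(0,\bar z)$, so $P'$ is not even. With strings of length $\ell+1$, keep only the samples whose first index is $\ell+1$. With probability $1-o(1)$, at least $\ell^\kappa$ remain. By evenness, they are samples of $P'$ for the uniform string $(y_i\oplus y_{\ell+1})_{i\le\ell}$. So $P'$ satisfies the assumption with exponent $\kappa$.

Now let $P$ be not even, and let $z\ne w$. It suffices to find one $\sigma$ with $P(z_\sigma)\ne P(w_\sigma)$. The string $z$ takes some value $a_0$ on at least $k$ zero positions of $w$, and some value $a_1$ on at least $k$ one positions. Using these positions, for any $x\in\{0,1\}^k$ we can arrange $w_\sigma=x$ and $z_\sigma=(a_{x_1},\dots,a_{x_k})$.

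- If $a_0=a_1$, choose $x$ with $P(x)\ne P(a_0,\dots,a_0)$.
- If $(a_0,a_1)=(1,0)$, choose $x$ with $P(x)\ne P(\bar x)$.
- If $(a_0,a_1)=(0,1)$, pick $j$ with $z_j\ne w_j$. Since $P$ is not constant, there are $x$ and $i$ such that $x_i=w_j$ and flipping $x_i$ changes $P(x)$. Set $\sigma(i)=j$, and realize the other coordinates of $x$ at positions where $z$ and $w$ agree. □
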